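# A SHORT PROOF OF HESS'S MINIMIZATION THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f$ be a Fréchet differentiable real function on a real reflexive Banach space, with $\limsup (f'u_n,u_n-u)\ge 0$ whenever $u_n$ converges weakly to $u$. For continuous $f'$, Hess proved that $f$ attains its infimum on every nonempty weakly sequentially closed set on which it is coercive, and that weak limits of minimizing sequences are minimizers. We prove this directly, by minimizing $f$ plus a small linear term on a line segment. The proof needs no mean value theorem, no distinction of cases and no continuity of $f'$.

*Key words and phrases.* Direct method, weak lower semicontinuity, condition (P), nonlinear eigenvalue problem.

**Introduction.** This note concerns the basic question of the direct method.

**PROBLEM (∗).** *Given a subset $C$ of a real reflexive Banach space $X$ and a function $f:X\to\mathbb R$, find a point of $C$ at which $f$ is least.*

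Browder solved Problem (∗) under a semiconvexity hypothesis on $f$ in [1], and for convex $C$ under hypotheses of monotone type on $f'$ in [2]. Hess [5, Theorem 1] treated coercive functions on arbitrary weakly sequentially closed sets, assuming that $f'$ is continuous and satisfies the condition (P) recalled below. Penot [7] showed that the continuity of $f'$ can be dropped. Textbook accounts of this and related criteria are in [8, Chapter 4] and [9, Proposition 41.8].

The task is to compare $f(u)$ with $f(u_n)$ when $u_n$ converges weakly to $u$. The mean value theorem writes the difference as $(f'v_n,u_n-u)$, with $v_n=u+s_n(u_n-u)$. Condition (P) controls only $s_n$ times this quantity, so small values of $s_n$ call for a second argument. Hess reasons by contradiction and treats the cases $\lim s_n>0$ and $\lim s_n=0$ separately. The other standard argument cuts the segment near $u$. It applies the mean value theorem and (P) to the long piece, and estimates the short piece uniformly in $n$.¹

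Here $v_n$ is instead a minimum point of a slightly tilted function on the segment. Condition (P) then *forces* a subsequence of $s_n$ to tend to zero, and continuity of $f$ finishes the proof. No second argument is needed, and the only calculus used is the sign of a derivative at a minimum.

Tilting and minimizing is a classical device. It underlies the usual proof of the mean value theorem, and Jules and Lassonde [6, Lemma 3.1] use it in nearly the present form to prove a mean value inequality. It is also akin to the perturbation in Ekeland's principle [4], and to the addition of a small multiple of the duality mapping to obtain an operator of type $(S)_+$, as in [3]. Our contribution is only its use with (P) to shorten the proof; the theorems are not claimed as new.

In §1 we prove Hess's theorem (Theorem 1). In §2 we recover his application to eigenvalue problems (Theorem 2).

---

¹ This second argument is recalled from memory of [8] and [9]. The description of [7] rests on its abstract, and its proof was not available for comparison.

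---

**1.** Throughout, $X$ is a real Banach space, and $(w,u)$ is the value of $w\in X^*$ at $u\in X$. Strong convergence is written $\to$ and weak convergence $\rightharpoonup$. "Differentiable" means Fréchet differentiable at every point, so a differentiable function is continuous. Its derivative at $u$ is $f'u\in X^*$. We call $f$ *coercive on $C$* if $f(u)\to+\infty$ as $\|u\|\to\infty$ within $C$.

DEFINITION (Hess [5]). *Condition* (P) for a mapping $T:X\to X^*$ is the implication
$$v_n\rightharpoonup u\quad\Longrightarrow\quad \limsup\,(Tv_n,v_n-u)\ge 0 .$$

**THEOREM 1.** *Let $X$ be reflexive, and let $C\subset X$ be nonempty and weakly sequentially closed. Let $f:X\to\mathbb R$ be differentiable and coercive on $C$, and let $f'$ satisfy* (P). *Then $m=\inf_C f$ is attained. Moreover, $f(u)=m$ whenever $u$ is the weak limit of a minimizing sequence in $C$.*

PROOF OF THEOREM 1. By coercivity, every minimizing sequence is bounded. It therefore has a weakly convergent subsequence, whose limit lies in $C$. So it suffices to show that $f(u)\le m$ whenever $\{u_n\}$ is bounded, $u_n\rightharpoonup u$ and $f(u_n)\to m$. (This also excludes $m=-\infty$.)

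Fix $\varepsilon>0$. Let $s_n$ be a minimum point of
$$h_n(s)=f\bigl(u+s(u_n-u)\bigr)+\varepsilon s,\qquad 0\le s\le 1,$$
and put $v_n=u+s_n(u_n-u)$. Moving from $s_n$ toward $0$ cannot decrease $h_n$, so $s_nh_n'(s_n)\le 0$. Also $h_n(s_n)\le h_n(1)$. These two facts give
$$(f'v_n,v_n-u)\le-\varepsilon s_n,\qquad\quad f(v_n)\le f(u_n)+\varepsilon. \tag{1}$$

Since $0\le s_n\le1$, we have $v_n\rightharpoonup u$. Thus (P) and the first inequality in (1) yield $\liminf s_n=0$. As $\{u_n\}$ is bounded, a subsequence of $\{v_n\}$ converges strongly to $u$. Along it, the second inequality in (1) gives $f(u)\le m+\varepsilon$. Since $\varepsilon$ was arbitrary, $f(u)\le m$. Q.E.D.

REMARK. The last two paragraphs do not use reflexivity. They differentiate $f$ only along lines, and the final limit needs only lower semicontinuity in norm. Given any $u_n\rightharpoonup u$, which is necessarily bounded, they apply to a subsequence along which $f(u_n)$ tends to its lower limit. Hence, on any real Banach space, a norm lower semicontinuous, Gâteaux differentiable function whose derivative satisfies (P) is weakly sequentially lower semicontinuous.

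**2.** For $g:X\to\mathbb R$ and $c\in\mathbb R$, write $M_c(g)=g^{-1}(c)$. To pass from minima to eigenvectors one uses Lusternik's multiplier rule, which plays no part in Theorem 1. We include its standard proof.

LEMMA. *Let $f$ be differentiable and $g$ continuously differentiable on $X$. If $u_0$ minimizes $f$ on $M_c(g)$ and $g'u_0\ne0$, then $f'u_0$ is a real multiple of $g'u_0$.*

PROOF. Choose $e\in X$ with $(g'u_0,e)=1$, and let $v\in X$. Apply the implicit function theorem to $(t,r)\mapsto g(u_0+tv+re)$ at the origin of $\mathbb R^2$. It gives a differentiable function $r(t)$, defined near $0$, with
$$r(0)=0,\qquad r'(0)=-(g'u_0,v),\qquad u_0+tv+r(t)e\in M_c(g).$$
Along this curve $f$ is least at $t=0$, so $(f'u_0,v)=(f'u_0,e)(g'u_0,v)$. As $v$ is arbitrary, $f'u_0=\lambda g'u_0$ with $\lambda=(f'u_0,e)$. Q.E.D.

**THEOREM 2** (cf. [5, Theorem 2]). *Let $X$ be reflexive. Let $g:X\to\mathbb R$ be continuously differentiable and weakly sequentially continuous, and let $M_c(g)$ be nonempty and contain no zero of $g'$. Let $f:X\to\mathbb R$ be differentiable and coercive on $M_c(g)$, and let $f'$ satisfy* (P). *Then $f$ has a minimizer $u_0$ on $M_c(g)$, and $f'u_0=\lambda g'u_0$ for some $\lambda\in\mathbb R$.*

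PROOF. The set $M_c(g)$ is weakly sequentially closed because $g$ is weakly sequentially continuous. Theorem 1 provides $u_0$, and the Lemma provides $\lambda$. Q.E.D.
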